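# ON CONE FUNCTIONS AND NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

This note gives a short, self-contained proof of Eisenberg's extension to cones of a theorem of Fan, Glicksberg and Hoffman [5]. Their result is:

**THEOREM 1:** For convex real functions $f_1,\dots,f_m$ on a nonempty convex set $K\subset R^n$, exactly one of the following is true:

(1) Some $x\in K$ satisfies $f_i(x)<0$ for every $i$.

(2) Some numbers $y_i\ge 0$, not all zero, satisfy $\sum_i y_if_i(x)\ge 0$ for every $x\in K$.

Eisenberg [4, Theorem 3] replaced the nonpositive orthant by any convex cone $C\subset R^m$ with nonempty interior, and the $f_i$ by a map $F$ that is convex with respect to $C$. This is Theorem 2 below. His proof, like the later standard ones [2, 7], rests on a separation theorem for convex sets that may touch, and that theorem carries the difficulty. Related alternatives have been derived from the Mazur–Orlicz theorem [11] and, for linear systems, from self-concordant barriers [10].

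Our proof fixes an interior point $e$ of $C$ and takes a point $p$ nearest to $e$ in the closed cone generated by $F(K)-C$. If $p=e$, the system is solvable. If not, $p-e$ is the multiplier. No lemma or separation theorem is used.

The ingredients have a history. The nearest-point calculation is the one in Moreau's decomposition [9] and in the projection proof of Farkas' lemma (see [8]). The closest arguments are the least-squares proofs for finite linear systems, by Dax [3] for Farkas' lemma and by Contesse, Hiriart-Urruty and Penot [1] for Gordan's theorem. Conic hulls of sets such as $F(K)-C$ appear in [6, 12], where they serve to weaken the convexity hypothesis. What is offered here is the combination of these ideas into a direct proof of the whole of Eisenberg's theorem.

## II. BASIC DEFINITIONS

We keep the notation of [4]. Vectors are rows, $yz^T$ is the inner product, and $\|y\|$ is the Euclidean norm. A *cone* is a nonempty subset of $R^m$ that is closed under addition and under multiplication by nonnegative numbers. It need not be topologically closed, and it may contain lines. The *polar* of a cone $C$ is

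$$C^*=\{\,y\in R^m \mid cy^T\le 0 \text{ for all } c\in C\,\}.$$

The interior and closure of a set $S$ are written $\operatorname{Int}(S)$ and $\overline S$.

We need one existence fact: any nonempty closed subset of $R^m$ contains a point nearest to a given point. Indeed, the distance attains its minimum on the intersection of the set with a large closed ball centered at that point. Convexity plays no part in this.

## III. CONE FUNCTIONS

**DEFINITION** (Eisenberg): Let $K\subset R^n$ be convex and let $C\subset R^m$ be a cone. A map $F:K\to R^m$ is a *$C$-function* if

$$G(x,z,\lambda)=F(\lambda x+(1-\lambda)z)-\lambda F(x)-(1-\lambda)F(z)$$

lies in $C$ for all $x,z\in K$ and $0\le\lambda\le 1$.

For the nonpositive orthant this says that every component of $F$ is convex. No continuity of $F$ is assumed.

## IV. OPEN FEASIBILITY

**THEOREM 2** (Eisenberg): Let $C\subset R^m$ be a cone with nonempty interior, $K\subset R^n$ a nonempty convex set, and $F:K\to R^m$ a $C$-function. Exactly one of the following is true:

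(3) Some $x\in K$ satisfies $F(x)\in\operatorname{Int}(C)$.

(4) Some nonzero $y\in C^*$ satisfies $F(x)y^T\ge 0$ for every $x\in K$.

**PROOF:** If both held, then $F(x)+\varepsilon y\in C$ for a small $\varepsilon>0$, giving $0\ge (F(x)+\varepsilon y)y^T\ge\varepsilon\|y\|^2>0$.

To see that one of them holds, fix $e\in\operatorname{Int}(C)$ and put

$$D=\{\,tF(x)-c \mid t>0,\ x\in K,\ c\in C\,\}.$$

Let $p$ be a point of $\overline D$ nearest to $e$, and let $y=p-e$.

*Suppose $y=0$.* Then $\operatorname{Int}(C)$ is a neighborhood of $p$, so it contains a point $tF(x)-c$ of $D$. Hence $F(x)$ lies in $t^{-1}(c+\operatorname{Int}(C))$, which is an open subset of $C$. This is (3).

*Suppose $y\ne0$.* Let $d$ belong to $-C$ or to $F(K)$, and let $s>0$. Then $D+sd\subset D$. This is immediate for $d\in -C$. For $d=F(z)$, put $\lambda=t/(t+s)$; then

$$tF(x)-c+sF(z)=(t+s)F(\lambda x+(1-\lambda)z)-\big[c+(t+s)G(x,z,\lambda)\big]\in D .$$

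It follows that $p+sd\in\overline D$, so the choice of $p$ gives

$$0\le \|y+sd\|^2-\|y\|^2=2s\,dy^T+s^2\|d\|^2 . \tag{5}$$

Dividing by $s$ and letting $s\to0$, we get $dy^T\ge0$. For $d\in -C$ this says $y\in C^*$, and for $d\in F(K)$ it is the inequality in (4). Q.E.D.

Theorem 1 is the case in which $C$ is the nonpositive orthant and $F=(f_1,\dots,f_m)$.

**NOTE 1** (comparison with the standard proof): The standard proof separates the origin from $Y=\operatorname{Int}(C)-F(K)$. The origin may lie on the boundary of $Y$, as it does when $F=0$ and $C\neq R^m$. The point of $\overline Y$ nearest to the origin then supplies no direction. Written out from the same existence fact as ours, that proof has these steps:

- (a) Show that $Y$ is convex, using the behavior of $\operatorname{Int}(C)$ under sums and multiples.
- (b) Show that there are points outside $\overline Y$ tending to the origin.
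- (c) Solve a nearest-point problem for each of these points.
- (d) Normalize the resulting vectors, extract a convergent subsequence, and pass to the limit.
- (e) Split the separating inequality into conditions on $F(K)$ and on $\operatorname{Int}(C)$ by scaling, and extend the latter to $C$.

Our proof keeps the algebra of (a) and a single instance of (c). Steps (b), (d) and (e) disappear, for two reasons. First, when (3) fails, $e$ is at positive distance from $D$, so the boundary case never arises. Second, the free factor $t$ makes every $F(z)$, like every $-c$, a direction in which one can move within $D$. Both sign conditions in (4) are therefore the one inequality (5).

**NOTE 2:** The separation statement needed by the standard proof is itself a special case of Theorem 2, so its proof has to be counted in any comparison. Let $U\subset R^m$ be nonempty, open and convex, with $0\notin U$, and let $C=\{tu\mid t\ge0,\ u\in U\}$. For $u\in U$ we have $-u\notin C$, because $-u=tu'$ would give $0=(u+tu')/(1+t)\in U$. Thus $C\ne R^m$, and so $0\notin\operatorname{Int}(C)$. Theorem 2 with $F=0$ now yields $y\neq0$ with $uy^T\le0$ on $U$.

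**NOTE 3:** The statement in [4] does not mention that $K$ is nonempty, but nothing is lost by assuming it. If $K$ is empty and $C\ne R^m$, apply Theorem 2 to a function on a one-point set with value outside $C$. This gives a nonzero $y\in C^*$, which is all that (4) then requires. If $K$ is empty and $C=R^m$, both (3) and (4) fail, so that case must be excluded in [4] as well.

## V. CLOSED FEASIBILITY

For completeness we add Eisenberg's companion result on weak inequalities [4, Theorem 4]. Here the classical nearest-point argument applies as it stands, and no novelty is claimed.

**THEOREM 3:** Let $C\subset R^m$ be a cone, $K\subset R^n$ a nonempty convex set, and $F:K\to R^m$ a $C$-function. Then $H=C-F(K)$ is convex. If $H$ is closed and no $x\in K$ satisfies $F(x)\in C$, then some $y\in C^*$ satisfies $F(x)y^T>0$ for every $x\in K$.

**PROOF:** Convexity follows from

$$\lambda(c-F(x))+(1-\lambda)(c'-F(z))=\big[\lambda c+(1-\lambda)c'+G(x,z,\lambda)\big]-F(\lambda x+(1-\lambda)z).$$

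Under the further hypotheses $H$ has a point $h$ nearest to the origin, and $h\ne0$. Let $d\in C$, or let $d=-F(x)-h$ with $x\in K$. In either case $h+sd\in H$ for $0<s\le1$, and the calculation (5) gives $dh^T\ge0$. Hence $y=-h$ lies in $C^*$ and satisfies $F(x)y^T\ge\|y\|^2>0$ on $K$. Q.E.D.
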